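# Koopman Forms of Optimal Dimension for Triangular Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial systems with a block triangular structure and linear diagonal blocks have exact finite dimensional Koopman forms. For $n$ states and total degree $d$, the known constructions can use about $d^{n(n-1)/2}/(n-1)!$ observables. This paper determines how many are needed, for all $n,d\ge2$. We construct a polynomial lifting with a polynomial decoder that has at most $R=n+\sum_{i=1}^n(d^{i-1}-1)/(d-1)$ observables, which is $2^n-1$ for quadratic systems. In the worst case, $R$ is exactly optimal among all bi-Lipschitz liftings, and optimal within a factor of two among all continuous injective ones. The reduction has a price. For generic systems with scalar blocks, a lifting whose condition number stays bounded on arbitrarily large balls needs as many observables as the monomial construction has nonconstant ones. We also find the worst-case dimension of bilinear forms when the drift and input fields share the triangular structure.

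## 1. Introduction

Linear models come with systematic tools for analysis, estimation and control. The Koopman framework aims to make these tools available for nonlinear systems, by replacing the state with a vector of observables that evolves linearly. The cost of every later design step depends on the length of this vector. Hence, once an exact finite representation is known to exist, it matters how small it can be made.

Iacob, Schoukens and Tóth (2023) proved that lower triangular polynomial systems with linear diagonal terms have an exact finite Koopman form. Their observables are the states and the monomials generated by repeated differentiation. Belabbas and Chen (2023) obtained existence under a graph condition that amounts to a block triangular structure, and Iacob, Tóth and Schoukens (2025) treated block-oriented systems with inputs. In these works, the state or output is a linear function of the observables. Under this restriction, the problem is governed by the span of the iterated Lie derivatives (Claude, Fliess and Isidori, 1983), and Ko and Belabbas (2024) characterized the least number of observables for a given system.

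However, a Koopman model only needs the state to be recoverable, and learned models commonly use a nonlinear decoder (Lusch, Kutz and Brunton, 2018). Kvalheim and Arathoon (2026) characterized the existence of such embeddings on compact invariant sets and on basins of compact attractors. With a nonlinear decoder, the observables need not be polynomial or even differentiable, and their span need not contain the Lie derivatives of the state. The usual dimension argument therefore gives no lower bound.

The present paper determines the optimal dimension in this setting, for the block triangular class with $n\ge2$ states and total degree at most $d\ge2$.

- Every such system has a polynomial Koopman form with a polynomial decoder and dimension at most $R$ (Theorem 1). For fixed $n\ge3$, this lowers the exponent of $d$ from $n(n-1)/2$ to $n-2$.
- One explicit system needs $R$ observables in every bi-Lipschitz form near the origin, and more than $R/2$ in every continuous injective one. A stable system needs $R$ in every smooth embedding near its equilibrium (Theorem 3).
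- For scalar blocks, any fixed set of monomials and generic coefficients, we find the least dimension that allows bounded conditioning on all balls (Theorem 4).
- When the drift and input fields have the same block structure, a nonlinear decoder does not reduce the worst-case dimension of continuous bilinear forms (Theorem 5).

The construction rests on classical tools: the Jordan decomposition of a locally finite derivation and the slice formula (Coomes and Zurkowski, 1991; van den Essen, 2000). Its closest precursor is Gaeta (2001), where a finite Poincaré–Dulac normal form is linearized by adjoining the resonant monomials. We keep only one Jordan chain per state. The main new arguments are the lower bounds for nonsmooth liftings. In the Lipschitz case, they build on the standard technique of rescaling followed by Rademacher's theorem.

Section 2 contains the results and their proofs. Section 3 applies them to the example of Iacob et al. (2023), and Section 4 concludes.

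## 2. Embeddings of optimal dimension

This section fixes the setting, gives the construction and proves its optimality. Conditioning and inputs are treated afterwards.

### 2.1 Koopman framework

Let $n,d\ge2$. Split $x\in\mathbb R^n$ into consecutive blocks $x^{(1)},\dots,x^{(q)}$, and consider $\dot x=f(x)$ of the form

$$
\dot x^{(j)}=A_jx^{(j)}+p_j(x^{(1)},\dots,x^{(j-1)}),\qquad j=1,\dots,q. \tag{1}
$$

The $A_j$ are real matrices, the $p_j$ are real polynomial maps of total degree at most $d$, and $p_1$ is constant. With scalar blocks, this reads

$$
\dot x_i=a_ix_i+p_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,n. \tag{2}
$$

Every system in Theorem 1 of Iacob et al. (2023) with at least two states has the form (2) for some $d$. By variation of constants, the flow $F(t,x)$ of (1) exists for all real $t$. It is a polynomial in $x$ whose coefficients are exponential polynomials in $t$. The Koopman generator is $\mathcal L\phi=\frac{\partial\phi}{\partial x}f$.

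A *Koopman form* of dimension $m$ on a nonempty open set $U$ consists of a lifting $\Phi:U\to\mathbb R^m$ and a real matrix $A$ such that

$$
\Phi(F(t,x))=e^{At}\Phi(x)\quad\text{whenever } t\ge0 \text{ and } F([0,t],x)\subset U. \tag{3}
$$

A *decoder* is a map $\Psi$ with $\Psi(\Phi(x))=x$ on $U$. The *condition number* of an injective lifting is

$$
\kappa(\Phi)=\sup_{x\ne y}\frac{|\Phi(x)-\Phi(y)|}{|x-y|}\cdot\sup_{x\ne y}\frac{|x-y|}{|\Phi(x)-\Phi(y)|}.
$$

The form is *bi-Lipschitz* if $\kappa(\Phi)<\infty$. This holds on every bounded set when $\Phi$ and $\Psi$ are polynomial.

Set $w_i=d^{i-1}$ and $\nu_i=(w_i-1)/(d-1)$, so that $\nu_1=0$ and $\nu_{i+1}=d\nu_i+1$. The two dimensions of interest are

$$
R=\sum_{i=1}^n(1+\nu_i),\qquad K=\#\Big\{\alpha\in\mathbb N_0^n:\ \sum_{i=1}^n\alpha_iw_i\le w_n\Big\}. \tag{4}
$$

Apart from $\alpha=(0,\dots,0,1)$, the number $K$ counts the lattice points of a simplex with legs $d,d^2,\dots,d^{n-1}$. Thus, for fixed $n\ge3$ and $d\to\infty$,

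$$
R\sim d^{n-2},\qquad K\sim \frac{d^{n(n-1)/2}}{(n-1)!}.
$$

The known existence result can be recovered as follows. Give the variables in block $j$ the weight $d^{j-1}$. Then $\mathcal L$ does not increase the weighted degree, so every polynomial lies in a finite dimensional invariant space. In particular, the space $\mathcal P$ of polynomials of weighted degree at most $d^{q-1}$ is invariant and contains the states. If $x_i$ belongs to block $j$, then $d^{j-q}\ge d^{i-n}$. Hence

$$
\dim\mathcal P\le K. \tag{5}
$$

### 2.2 Reduced embedding procedure

**Theorem 1.** *Every system (1) has a Koopman form on $\mathbb R^n$ of dimension at most $R$, with a polynomial lifting and a polynomial decoder.*

**Proof.** It suffices to find a space $V\subset\mathbb C[x]$ of dimension at most $R$ that generates the algebra $\mathbb C[x]$ and is invariant under $\mathcal L$ and complex conjugation. A basis $\Phi$ of $V$ consisting of real polynomials then satisfies $\mathcal L\Phi=A\Phi$ with $A$ real, and each $x_i$ is a real polynomial in $\Phi$.

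*Step 1: splitting the generator.* We have $\mathbb C[x]=\bigoplus_\lambda E_\lambda$, where $E_\lambda$ is the generalized eigenspace of $\mathcal L$ for $\lambda$. Let $\pi_\lambda$ be the associated projections, and define $\mathcal N=\mathcal L-\lambda$ on $E_\lambda$.

The Leibniz rule gives $E_\lambda E_{\lambda'}\subset E_{\lambda+\lambda'}$, so $\mathcal N$ is a derivation. It commutes with $\mathcal L$, with each $\pi_\lambda$ and with conjugation. Both $\mathcal N$ and the $\pi_\lambda$ preserve every $\mathcal L$-invariant subspace.

Let $\operatorname{ord}\phi$ be the least $k\ge0$ with $\mathcal N^{k+1}\phi=0$. Then

$$
\operatorname{ord}(\phi\psi)\le\operatorname{ord}\phi+\operatorname{ord}\psi,\qquad \operatorname{ord}(\pi_\lambda\phi)\le\operatorname{ord}\phi. \tag{6}
$$

*Step 2: new coordinates.* Put each $A_j$ in lower triangular Jordan form, using real coordinates for real eigenvalues and conjugate coordinates for conjugate eigenvalues. The resulting linear coordinates $\zeta_1,\dots,\zeta_n$ satisfy

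$$
\mathcal L\zeta_i=a_i\zeta_i+h_i,\qquad h_i\in Q_i:=\mathbb C[\zeta_1,\dots,\zeta_{i-1}],\qquad\deg h_i\le d,
$$

with $a_i\in\mathbb C$. Let $y_i=\pi_{a_i}\zeta_i$. The spaces $Q_i$ and $\mathbb C\zeta_i\oplus Q_i$ are invariant, and $\mathcal L$ acts on their quotient as $a_i$. Therefore

$$
y_i-\zeta_i\in Q_i,\qquad\mathcal Ny_i\in Q_i. \tag{7}
$$

By successive substitution, the $y_i$ generate $\mathbb C[x]$. They are permuted by conjugation.

*Step 3: chain lengths.* If $k=\operatorname{ord}h_i$, then $(\mathcal L-a_i)\mathcal N^{k+1}\zeta_i=0$. Since $\mathcal N$ annihilates eigenfunctions,

$$
\operatorname{ord}\zeta_i\le1+\operatorname{ord}h_i. \tag{8}
$$

There are two cases.

- Suppose that $a_1\ne0$ or $h_1=0$. Then $\zeta_1$ is an eigenfunction plus a constant, so $\operatorname{ord}\zeta_1=0$. By (6), (8) and induction, $\operatorname{ord}y_i\le\operatorname{ord}\zeta_i\le\nu_i$. We take
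$$
V=\operatorname{span}\{(\mathcal L-a_i)^ky_i:\ 1\le i\le n,\ 0\le k\le\nu_i\}.
$$

- Suppose that $a_1=0$ and $h_1\neq0$. Then $s=\zeta_1/h_1$ is real, lies in $E_0$ and satisfies $\mathcal Ns=1$. For $i\ge2$, define the finite sum
$$
\hat y_i=\sum_{k\ge0}\frac{(-s)^k}{k!}\mathcal N^ky_i\in E_{a_i}.
$$
Telescoping gives $\mathcal N\hat y_i=0$, so $\mathcal L\hat y_i=a_i\hat y_i$. By (7), $\hat y_i-\zeta_i\in Q_i$. We take $V=\operatorname{span}\{1,s,\hat y_2,\dots,\hat y_n\}$, whose dimension is $n+1\le R$.

In both cases, $V$ has the required properties. ∎

The $y_i$ can be computed by linear algebra in the complexification of $\mathcal P$. The decoder is obtained by inverting a triangular change of coordinates.

### 2.3 Optimality of the dimension

To compare Theorem 1 with nonsmooth liftings, we first show that a globally Lipschitz observable with linear dynamics has a very restricted derivative.

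**Lemma 2.** *Consider (2). Let $\phi:\mathbb R^n\to\mathbb R^m$ be globally Lipschitz, and let $\chi$ be a nonzero real polynomial. Suppose that $t\mapsto\phi(F(t,x))$ solves $\chi(\frac{\mathrm d}{\mathrm dt})y=0$ on $\mathbb R$ for every $x$. Then, for almost every $\xi$, the matrices*

$$
J(t)=\frac{\partial\phi}{\partial x}(F(t,\xi)),\qquad M(t)=\frac{\partial F}{\partial x}(t,\xi)
$$

*exist for all $t$ and satisfy $\chi(\frac{\mathrm d}{\mathrm dt})(JM)=0$. Moreover, $J(t)=\sum_\omega J_\omega e^{\mathrm i\omega t}$ for finitely many real $\omega$. If all $a_i=0$ and $\chi$ is a monomial, then $J$ is constant.*

**Proof.** Let $\mathcal S$ be the finite dimensional space of real scalar solutions of the differential equation. Point evaluations span its dual. Hence there are finitely many times $t_l$ and functions $\sigma_l\in\mathcal S$ such that

$$
\phi(F(t,x))=\sum_l\sigma_l(t)\,\phi(F(t_l,x))\qquad\text{for all }t,x.
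$$

By Rademacher's theorem, the locally Lipschitz maps $\phi(F(t_l,\cdot))$ are all differentiable at almost every $\xi$. At such a point, the identity shows that $\phi(F(t,\cdot))$ is differentiable for every $t$. Since $F(t,\cdot)$ is a diffeomorphism, $J(t)$ exists, and the entries of $JM$ belong to $\mathcal S$.

The matrix $M$ is triangular with diagonal entries $e^{a_it}$, so the entries of $M^{-1}$ are exponential polynomials. The same then holds for $J=(JM)M^{-1}$. Also, $J$ is bounded on $\mathbb R$ because $\phi$ is Lipschitz.

An exponential polynomial that is bounded on $\mathbb R$ is a linear combination of functions $e^{\mathrm i\omega t}$. Indeed, translations act on the finite dimensional span of its translates as isometries for the supremum norm. Their generator is therefore diagonalizable with imaginary spectrum.

Under the last assumption of the lemma, $J$ is a bounded polynomial, hence constant. ∎

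The extremal systems are the chain

$$
\dot x_1=0,\qquad\dot x_i=x_{i-1}^d\quad(2\le i\le n), \tag{9}
$$

and its asymptotically stable counterpart

$$
\dot x_1=-x_1,\qquad\dot x_i=-w_ix_i+x_{i-1}^d\quad(2\le i\le n). \tag{10}
$$

**Theorem 3.** *Let $U$ be any open neighbourhood of the origin.*

*(a) Every bi-Lipschitz Koopman form of (9) on $U$ has dimension at least $R$.*

*(b) Every continuous injective Koopman form of (9) on $U$ has dimension at least $1+\nu_n$, which exceeds $R/2$.*

*(c) Every $C^\infty$ Koopman form of (10) on $U$ for which $\frac{\partial\Phi}{\partial x}(0)$ is injective has dimension at least $R$.*

**Proof.** Let $F$ be the flow of (9), and let $\mathbf e_i$ denote the coordinate vectors. Successive integration shows that $F_i(t,x)$ has degree at most $\nu_i$ in $t$. The coefficient of $t^{\nu_i}$ is $c_ix_1^{w_i}$, where $c_1=1$ and $c_{i+1}=c_i^d/\nu_{i+1}>0$. It also gives

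$$
F(t,r\mathbf e_1+b\mathbf e_n)=\sum_{i=1}^nc_ir^{w_i}t^{\nu_i}\mathbf e_i+b\mathbf e_n. \tag{11}
$$

For (a) and (b), choose the lifted coordinates so that $A$ is the direct sum of an invertible matrix and nilpotent Jordan blocks. A nilpotent block of size $k+1$ reads

$$
\dot z_0=z_1,\quad\dots,\quad\dot z_{k-1}=z_k,\quad\dot z_k=0.
$$

Call $z_0$ its *head*. Along a trajectory segment in $U$, the head is a polynomial in $t$ of degree at most $k$. A vector in $\ker A$ vanishes in all coordinates other than the heads.

*(a), Step 1: rescaling at the origin.* Let $\Lambda$ be a Lipschitz constant of $\Phi$, and put

$$
\Phi_\varepsilon(x)=\frac{\Phi(\varepsilon x)-\Phi(0)}{\varepsilon}.
$$

These maps have common upper and lower Lipschitz bounds. By the Arzelà–Ascoli theorem, they converge locally uniformly along a sequence $\varepsilon\downarrow0$ to a bi-Lipschitz map $\Phi_0:\mathbb R^n\to\mathbb R^m$.

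Difference quotients of (3) give $|A\Phi(x)|\le\Lambda|f(x)|$. Since $f$ is homogeneous of degree $d\ge2$,

$$
|A\Phi_\varepsilon(x)|\le\Lambda\varepsilon^{d-1}|f(x)|\to0.
$$

Thus only the heads of $\Phi_0$ can be nonzero.

Homogeneity also gives $\varepsilon F(t,x)=F(\varepsilon^{1-d}t,\varepsilon x)$. Fix $x$ and a bounded time interval. For small $\varepsilon$, the head of $\Phi_\varepsilon(F(t,x))$ in a block of size $k+1$ is therefore a polynomial of degree at most $k$ on that interval. In the limit, the same holds for $\Phi_0$ on all of $\mathbb R$.

*(a), Step 2: counting the blocks.* Apply Lemma 2 to each head of $\Phi_0$, at a common point $\xi$ with $\xi_1\ne0$. If $\phi$ is the head of a block of size $k+1$, its derivative is constant along the trajectory through $\xi$, and

$$
\sum_{i=1}^n\frac{\partial\phi}{\partial x_i}(\xi)\,\frac{\partial F_i}{\partial x_1}(t,\xi)
$$

has degree at most $k$ in $t$. The polynomial $\frac{\partial F_i}{\partial x_1}(t,\xi)$ has degree exactly $\nu_i$, and these degrees increase strictly with $i$. Consequently,

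$$
\frac{\partial\phi}{\partial x_i}(\xi)=0\qquad\text{whenever }\nu_i>k. \tag{12}
$$

The lower Lipschitz bound makes $\frac{\partial\Phi_0}{\partial x}(\xi)$ injective, so its last $n-i+1$ columns have rank $n-i+1$. By (12), their nonzero entries occur only in the heads of blocks of size at least $1+\nu_i$. Hence $A$ has at least $n-i+1$ such blocks, for every $i$. Ordering the blocks by size gives $m\ge\sum_i(1+\nu_i)=R$.

*(b), Step 1: trajectories near a line of equilibria.* Write $\nu=\nu_n$ and choose $\rho>0$ with $[-3\rho,3\rho]^n\subset U$. For $T>0$, define $r>0$ by $c_nr^{w_n}T^\nu=1$. The ratios $\nu_i/w_i$ increase strictly, so $r^{w_i}T^{\nu_i}\to0$ as $T\to\infty$ for each $i<n$. By (11),

$$
F(Ts,r\mathbf e_1+b\mathbf e_n)\longrightarrow(b+s^\nu)\mathbf e_n, \tag{13}
$$

uniformly for $|b|\le\rho$ and $0\le s\le\rho^{1/\nu}$. For large $T$, these trajectory segments lie in $U$.

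*(b), Step 2: short blocks cannot separate the equilibria.* Let $\phi$ be the head of $\Phi$ in a block of size $k+1\le\nu$, and put $\psi(u)=\phi(u\mathbf e_n)$. By (13) and continuity, for every $|b|\le\rho$ the function $s\mapsto\psi(b+s^\nu)$ is a polynomial of degree at most $k$ on $[0,\rho^{1/\nu}]$.

The choice $b=-\rho/2$ expresses $\psi(u)$ near $0$ as a polynomial in $(u+\rho/2)^{1/\nu}$. Thus $\psi$ is differentiable at $0$. The choice $b=0$ then shows that $\psi(s^\nu)-\psi(0)$ is a polynomial of degree less than $\nu$ which is $O(s^\nu)$ as $s\downarrow0$. It must vanish, so $\psi$ is constant on $[0,\rho]$.

Each $u\mathbf e_n$ is an equilibrium, so $\Phi(u\mathbf e_n)\in\ker A$. If no nilpotent block had size greater than $\nu$, then $\Phi$ would be constant on a segment. Injectivity therefore gives $m\ge1+\nu_n$. Finally, $1+\nu_{i+1}\ge2(1+\nu_i)$ implies $R<2(1+\nu_n)$.

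*(c)* Let $\mathcal L$ and $\mathcal L_0$ be the generators of (10) and (9), respectively. Give $x_i$ the weight $w_i$. On the weighted homogeneous polynomials of weight $w$, we have $\mathcal L=\mathcal L_0-w$, and $\mathcal L_0$ is nilpotent.

Decompose the complex span of the components of $\Phi$ into generalized eigenspaces $V_\lambda$ of $\mathcal L$, with dimensions $m_\lambda$. Fix $i$. By assumption, some $V_\lambda$ contains a function $\phi$ with $\frac{\partial\phi}{\partial x_i}(0)=c\ne0$. The part of weight $w_i$ in its Taylor series is

$$
\tilde\phi=cx_i+h(x_1,\dots,x_{i-1}),
$$

where every monomial of $h$ has total degree at least two. Comparing Taylor series gives $(\mathcal L_0-w_i-\lambda)^{m_\lambda}\tilde\phi=0$. Hence $\lambda=-w_i$ and $\mathcal L_0^{m_\lambda}\tilde\phi=0$.

Along the trajectory $F(t,\mathbf e_1)$ of (9), the coordinate $x_i$ has degree $\nu_i$ in $t$. A monomial $x^\alpha$ of $h$ has degree

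$$
\sum_k\alpha_k\nu_k=\frac{w_i-|\alpha|}{d-1}<\nu_i.
$$

Thus $\mathcal L_0^{\nu_i}\tilde\phi\ne0$, and $m_{-w_i}\ge1+\nu_i$. The $w_i$ are distinct, so $m\ge R$. ∎

Theorems 1 and 3 show that $R$ is the exact worst-case dimension of bi-Lipschitz forms on any bounded neighbourhood of the origin. For continuous injective forms, the worst case lies between $1+\nu_n$ and $R$. It is therefore asymptotic to $d^{n-2}$ for fixed $n\ge3$. In particular, already for three states it has no bound independent of the degree.

The bi-Lipschitz assumption in (a) cannot be replaced by injectivity. For odd $d$, the function $t\mapsto x_n(t)$ determines the other states of (9) by differentiation and extraction of real roots. Hence $(x_n,\mathcal L_0x_n,\dots,\mathcal L_0^{\nu_n}x_n)$ is an injective lifting that attains the bound in (b).

### 2.4 Well-conditioned embeddings

A polynomial decoder may amplify errors strongly far from the origin. We now determine the dimension needed to avoid this.

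In (2), fix the set $S_i$ of monomials allowed in $p_i$. A *move* replaces one factor $x_i$ of a monomial by an element of $S_i$. Let $\mathcal M$ consist of $x_1,\dots,x_n$ and all monomials obtained from them by sequences of moves. This is the set produced by collecting monomials under repeated differentiation, as in Iacob et al. (2023). It is finite because moves do not increase the weight. Let $\mu$ be the number of its nonconstant elements.

**Theorem 4.** *Fix $S_1,\dots,S_n$. The following hold for all values of the $a_i$ and of the coefficients of the $p_i$ outside a proper algebraic subset.*

*(a) On any nonempty open set, the least dimension of a Koopman form with a linear decoder is $|\mathcal M|$.*

*(b) On every ball, there are Koopman forms of dimension $\mu$ with condition number arbitrarily close to one.*

*(c) If $m<\mu$, the infimum of the condition numbers of all injective $m$-dimensional Koopman forms on $\{|x|<\rho\}$ tends to infinity as $\rho\to\infty$.*

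*If $S_2,\dots,S_n$ contain all admissible monomials of degree at most $d$, then $|\mathcal M|=K$ and $\mu=K-1$.*

**Proof.** Put $\lambda_\alpha=\sum_i\alpha_ia_i$ and $V=\operatorname{span}\{\mathcal L^kx_i:k\ge0,\ 1\le i\le n\}\subset\operatorname{span}\mathcal M$.

*Step 1: the generic coefficients.* We require that $V=\operatorname{span}\mathcal M$ and that the $\lambda_\alpha$ be distinct for $x^\alpha\in\mathcal M\cup\{1\}$. By the Cayley–Hamilton theorem, the first requirement is a full rank condition on a finite matrix that depends polynomially on the coefficients. The requirements thus fail on an algebraic set, and it suffices to satisfy them once.

Take all coefficients of the $p_i$ equal to one, and $a_i=-b^i$ with an integer $b>d^{n-1}$. The $\lambda_\alpha$ are distinct by uniqueness of expansions in base $b$. A move on $x_i$ increases $\lambda_\alpha$ by at least $b^i-db^{i-1}>0$. Moreover,

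$$
\mathcal Lx^\alpha=\lambda_\alpha x^\alpha+\sum_{\beta}c_{\alpha\beta}x^\beta,\qquad c_{\alpha\beta}>0,
$$

where $x^\beta$ ranges over the results of one move.

Fix $x^\gamma\in\mathcal M$. Define a linear functional $\ell$ on $\operatorname{span}\mathcal M$ by $\ell(x^\gamma)=1$, by $\ell(x^\alpha)=0$ for $\lambda_\alpha>\lambda_\gamma$, and by the descending recursion

$$
\ell(x^\alpha)=\frac{\sum_\beta c_{\alpha\beta}\ell(x^\beta)}{\lambda_\gamma-\lambda_\alpha}\qquad\text{for }\lambda_\alpha<\lambda_\gamma.
$$

Then $\ell\mathcal L=\lambda_\gamma\ell$. All values $\ell(x^\alpha)$ are nonnegative, and they are positive when $x^\gamma$ can be reached from $x^\alpha$. In particular, $\ell(x_i)>0$ for some $i$. Thus every $\lambda_\gamma$ is an eigenvalue of $\mathcal L|_V$, and $\dim V=|\mathcal M|$.

For the rest of the proof, take any coefficients that meet the two requirements.

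*Step 2: proof of (a) and (b).* A basis of $V$ gives a form with a linear decoder. Conversely, if $x=C\Phi(x)$ on $U$, then differentiating $F(t,x)=Ce^{At}\Phi(x)$ at $t=0$ gives $\mathcal L^kx=CA^k\Phi$. Hence $m\ge\dim V$, which proves (a).

All $a_i$ are nonzero, so (2) has an equilibrium $x^*$. The space $\{\phi-\phi(x^*):\phi\in V\}$ has dimension $\mu$, and it is invariant because $(\mathcal L\phi)(x^*)=0$. Complete the components of $x-x^*$ to a basis $(x-x^*,\theta(x))$ of this space. On a fixed ball, the condition number of $(x-x^*,\varepsilon\theta(x))$ tends to one as $\varepsilon\downarrow0$. This proves (b).

*Step 3: a global limit.* Suppose that $(\Phi_\rho,A_\rho)$ are forms of dimension $m$ on a sequence of balls with $\rho\to\infty$, and that $\kappa(\Phi_\rho)\le\kappa_0$. After multiplying each lifting by a scalar,

$$
|x-y|\le|\Phi_\rho(x)-\Phi_\rho(y)|\le\kappa_0|x-y|.
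$$

Let $\chi_\rho$ be the characteristic polynomial of $A_\rho$, scaled so that its coefficient vector has norm one. Along a subsequence, $\chi_\rho$ converges to a polynomial $\chi\ne0$ of degree at most $m$, and $\Phi_\rho-\Phi_\rho(0)$ converges locally uniformly to a bi-Lipschitz map $\Phi_\infty$ on $\mathbb R^n$. No bound on $A_\rho$ is needed for this.

Fix $x$ and a bounded time interval. For large $\rho$, the operator $\frac{\mathrm d}{\mathrm dt}\chi_\rho(\frac{\mathrm d}{\mathrm dt})$ annihilates $\Phi_\rho(F(t,x))-\Phi_\rho(0)$ there. Hence $\frac{\mathrm d}{\mathrm dt}\chi(\frac{\mathrm d}{\mathrm dt})$ annihilates $\Phi_\infty(F(t,x))$ in the sense of distributions, and therefore classically. Lemma 2 thus applies to $\Phi_\infty$ with the polynomial $s\chi(s)$.

*Step 4: proof of (c).* The states generate $V$ under $\mathcal L$, and $\mathcal L|_V$ has the simple eigenvalues $\lambda_\gamma$. Therefore

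$$
F(t,x)=\sum_{x^\gamma\in\mathcal M}e^{\lambda_\gamma t}G_\gamma(x),
$$

with nonzero polynomial vectors $G_\gamma$ satisfying $\mathcal LG_\gamma=\lambda_\gamma G_\gamma$. If $\gamma\ne0$, then $\lambda_\gamma\neq0$, so $G_\gamma$ is nonconstant. Choose $\xi$ in Lemma 2 such that $M_\gamma:=\frac{\partial G_\gamma}{\partial x}(\xi)\ne0$ for all these $\gamma$. Then

$$
J(t)M(t)=\sum_{\gamma\ne0}\sum_\omega J_\omega M_\gamma\, e^{(\lambda_\gamma+\mathrm i\omega)t},
$$

and the exponents are pairwise distinct. The matrix $J(0)=\sum_\omega J_\omega$ is injective. Hence, for each $\gamma\ne0$, some $J_\omega M_\gamma$ is nonzero. The corresponding number $\lambda_\gamma+\mathrm i\omega$ is a nonzero root of $s\chi(s)$. Thus $\chi$ has roots with $\mu$ distinct real parts, and $m\ge\mu$.

*Step 5: all monomials allowed.* We show that every monomial of weight at most $w_n$ can be reached from $x_n$, by the merging argument behind Kraft's inequality. The constant $1$ is reached in one move.

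Let $x^\alpha\ne1,x_n$ have weight at most $w_n$, and let $i<n$ be the least index with $\alpha_i>0$. Replace $\min(\alpha_i,d)$ factors $x_i$ by one factor $x_{i+1}$. This reverses a move. The weight either stays the same or rises to the next multiple of $w_{i+1}$, so it remains at most $w_n$. The vector $(\alpha_n,\dots,\alpha_1)$ increases lexicographically, so repeating this step ends at $x_n$. Hence $|\mathcal M|=K$. ∎

For these generic systems, $\mathcal L|_V$ is diagonalizable, so the procedure of Theorem 1 gives a form of dimension $n$. The entire gap between $n$ and $\mu$ is thus due to the requirement on conditioning.

### 2.5 Systems with input

Consider

$$
\dot x=f(x)+g(x)u=f(x)+\sum_kg_k(x)u_k, \tag{14}
$$

with $f$ as in (1) and $g$ locally Lipschitz. The chain rule argument of Iacob et al. (2023) applies to the maps $\Phi,\Psi$ of Theorem 1. It gives the exact *linear parameter varying* (LPV) form

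$$
\dot z=Az+B(z)u,\qquad x=\Psi(z),\qquad B=\Big(\frac{\partial\Phi}{\partial x}g\Big)\circ\Psi, \tag{15}
$$

of dimension at most $R$.

A *bilinear form* is more restrictive. It consists of one lifting $\Phi$ and constant matrices $A,B_k$ such that $(\Phi,A+\sum_ku_kB_k)$ is a Koopman form of (14) for every constant $u$. A constant observable, if used, counts towards the dimension.

**Theorem 5.** *If $f$ and all $g_k$ have the form (1) with the same blocks, then (14) has a polynomial bilinear form of dimension at most $K$ with a linear decoder. There is such a system, with scalar blocks and one input, for which every continuous injective bilinear form on any ball has dimension at least $K$.*

**Proof.** The space $\mathcal P$ is invariant under all the fields, so the upper bound follows from (5).

For the lower bound, choose real $a_1,\dots,a_n$ that are linearly independent over $\mathbb Q$. Write $\partial_i=\partial/\partial x_i$, and take the fields with generators

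$$
\mathcal L_f=\sum_ia_ix_i\partial_i,\qquad\mathcal L_g=\sum_i\sum_\beta x^\beta\partial_i,
$$

where $x^\beta$ ranges over all monomials of degree at most $d$ in $x_1,\dots,x_{i-1}$, including $1$.

Let $V$ be the complex span of the components of a continuous injective bilinear form. Integrate (3) against a test function, change variables and differentiate at $t=0$. For $u=0$ and $u=1$, this shows that $\mathcal L_f$ and $\mathcal L_g$ preserve $V$ as operators on distributions. Their commutators do so as well. Now

$$
[\mathcal L_f,x^\beta\partial_i]=(\lambda_\beta-a_i)x^\beta\partial_i,
$$

and the numbers $\lambda_\beta-a_i$ are distinct. By a Vandermonde argument, each $x^\beta\partial_i$ is a linear combination of $\mathcal L_g$ and its iterated commutators with $\mathcal L_f$. Hence each of them preserves $V$.

In particular, $\partial_i$ preserves $V$. It shifts the generalized eigenspaces of $\mathcal L_f$ by $-a_i\ne0$, so it is nilpotent on $V$. All derivatives of sufficiently high order therefore vanish, and $V$ consists of polynomials. Since $\mathcal L_f$ has distinct eigenvalues on distinct monomials, $V$ is spanned by monomials.

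By injectivity, one of these monomials involves $x_n$, and differentiating it gives $x_n\in V$. The operators $x^\beta\partial_i$ perform all moves, up to positive factors. Step 5 of the preceding proof gives $\dim V\ge K$. ∎

## 3. Example

We revisit the fourth order system of Iacob et al. (2023), first without and then with an input.

### 3.1 Autonomous case

The system is

$$
\begin{aligned}
\dot x_1&=a_1x_1, & \dot x_3&=a_3x_3+b_2x_1x_2+b_3x_2^2,\\
\dot x_2&=a_2x_2+b_1x_1^3,\qquad & \dot x_4&=a_4x_4+b_4x_1x_2x_3.
\end{aligned}
$$

Here $\mathcal M$ consists of the 19 nonconstant monomials used in that paper. By Theorem 4, for generic coefficients, 19 is the least dimension with a linear decoder. It is also the least dimension that allows a bounded condition number on all balls.

With a polynomial decoder, (6) and (8) bound the orders of the four states by $0,1,3,5$. Hence $1+2+4+6=13$ observables suffice for every choice of coefficients.

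For the values $a_i=-1/2$ and $b_i=-1/5$ simulated in that paper, four observables suffice. The projections in Theorem 1 are

$$
\begin{aligned}
y_1&=x_1,\qquad y_2=x_2-\tfrac15x_1^3,\\
y_3&=x_3-\tfrac25(x_1x_2+x_2^2)+\tfrac4{75}(x_1^4+2x_1^3x_2)-\tfrac{16}{1875}x_1^6,\\
y_4&=x_4-\tfrac15x_1x_2x_3+\tfrac2{75}(x_1^2x_2^2+x_1x_2^3)+\tfrac1{50}x_1^4x_3-\tfrac{11}{1875}x_1^5x_2\\
&\quad-\tfrac1{125}x_1^4x_2^2+\tfrac{22}{65625}x_1^8+\tfrac4{4375}x_1^7x_2-\tfrac8{196875}x_1^{10},
\end{aligned}
$$

and they satisfy $\dot y=-\frac12y$. These parameters are nonresonant, so the procedure reduces to Poincaré linearization.

For comparison, the table gives the worst-case dimensions over all quadratic systems (1), on a ball about the origin.

| $n$ | Linear decoder ($K$) | Bi-Lipschitz ($R$) | Continuous injective |
|---|---|---|---|
| 3 | 10 | 7 | between 4 and 7 |
| 4 | 36 | 15 | between 8 and 15 |
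| 5 | 202 | 31 | between 16 and 31 |
| 6 | 1828 | 63 | between 32 and 63 |

### 3.2 Input-driven case

Keep these parameter values and take $g(x)=[1\ \ x_1\ \ x_2^2\ \ \sin x_3]^\top$, as in Iacob et al. (2023). With $z=y(x)$, equation (15) becomes

$$
\dot z=-\tfrac12z+B(z)u.
$$

The first two entries of $B(z)$ are $1$ and $z_1-\frac35z_1^2$, and the other two follow by differentiating $y_3$ and $y_4$. This is an exact LPV model with four states in place of 19.

## 4. Conclusion

For block triangular polynomial systems with linear diagonal blocks, a polynomial decoder reduces the worst-case dimension of an exact Koopman form from $K$ to $R$. No bi-Lipschitz lifting improves on $R$ in the worst case. For generic systems with scalar blocks, the monomial construction is optimal, up to the constant observable, if the conditioning must stay bounded on arbitrarily large balls. The dimension $K$ also remains necessary in the worst case for continuous injective bilinear forms.

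Two questions remain open. The worst case for continuous injective autonomous forms is determined here only asymptotically and within a factor of two. The rate at which the condition number diverges in Theorem 4 is not determined.
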